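# Why Half Beats the Whole (Exponentially): A Theory of Super-Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a teacher who knows the right answer improve a fixed learner, if it may only delete training examples? Ma et al. (2018) named this problem *super-teaching*, treated two one-dimensional learners, and left general learners open. We settle it for smooth M-estimators. Every regular maximum likelihood estimator is super-teachable, using one linear program. When the score has a continuous distribution, the best subset of $n$ examples in dimension $d$ has error $\exp(-(H+o(1))n/d)$, where $H$ is the largest entropy of a pruning rule that cancels the mean gradient at the target. For a well-specified model, $H=\log 2$ and the best subset contains half of the data. Under label shift, the best subset follows an explicit logistic rule. For generalized linear models with Gaussian features, the same law holds whenever $n/d\to\infty$, however slowly. Our approach starts from the description of pruning rules by their moments, due to Dohmatob et al. (2025).

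## 1 Introduction

A regular estimator fitted on $n$ examples has error of order $n^{-1/2}$. Someone who knows the target may do better by showing the same estimator only part of the sample. The size of this gain is the limit of what any data selection method can achieve. It also measures how precisely a fitted model can be manipulated without altering a single example.

Ma et al. (2018) proved such gains for the mean of a one-dimensional Gaussian and for a one-dimensional threshold classifier. They left three questions open. Can general learners be super-taught? Why does their numerical teacher keep half of the sample or more? Can its expensive integer program be avoided? Barak-Pelleg and Berend (2026) extended the result for the sample mean to many distributions and to subsets of size $k=o(n^{1/3})$, with error roughly $k!/n^k$. This rate is $\exp(-o(n^{1/3}\log n))$.

We use an idea from the theory of data curation. Dohmatob et al. (2025) show that a pruning rule acts on ridge regression only through a few of its moments. The attainable moments fill a convex body whose boundary consists of threshold rules, and Gaussian features are unaffected outside a few directions. Their rules judge each example separately, so sampling noise remains. We work in the *interior* of the body of moments. There, exponentially many subsets have nearly the same moments, and a teacher can choose among them to cancel the noise.

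**Main Contributions:**

- Every regular maximum likelihood estimator can be taught to error $O(1/n)$ with one linear program. With a continuous score, any polynomial rate is reached by a search of polynomial size (Theorem 1).
- We find the exact exponent of the best subset, for any budget $pn$ and with label shift allowed, and we identify which examples it keeps (Theorem 2).
- With Gaussian features, the exponent is the same for all $d=o(n)$ (Theorem 3).

## 2 Setup for the Analysis

### 2.1 Data, Learner, and Assumptions

**Data and Target.** The pool $z_1,\dots,z_n$ is i.i.d. from a distribution $P$. The teacher knows $P$, the learner, and a target $w_*\in\Theta\subseteq\mathbb R^d$. The target need not be the parameter that generated the data.

**The Learner.** Given $S\subseteq[n]$, the learner returns a least-norm minimizer $\hat w_S$ over $\Theta$ of
$$
L_S(w):=\frac1n\sum_{i\in S}\ell(w;z_i)+\frac{\lambda_n}{2}\|w\|^2,\qquad 0\le\lambda_n\to\lambda<\infty .
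$$
Maximum likelihood has $\lambda_n=0$, and the regularized learners of Ma et al. have $\lambda_n\propto1/n$. The *score* is $\psi(z):=\nabla\ell(w_*;z)$. We write
$$
\psi_i:=\psi(z_i),\qquad \psi(S):=\sum_{i\in S}\psi_i,\qquad \Delta_S:=\nabla L_S(w_*)=\psi(S)/n+\lambda_nw_* .
$$

**Object of Study: The Teaching Error.** For a budget $p\in(0,1]$, let
$$
\mathcal E_n(p):=\min\{\|\hat w_S-w_*\|:\ 1\le|S|\le pn\}.
$$
A subset with no minimizer has infinite error. "Whp" means with probability tending to one.

**Assumption 1 (Regular Learner).** The loss is $C^2$ on a closed ball $U\subset\operatorname{int}\Theta$ centered at $w_*$, with $\mathbb E\sup_U\|\nabla^2\ell\|<\infty$, $\mathbb E\nabla^2\ell(w_*;z)\succ0$ and $\mathbb E\|\psi\|^2<\infty$. In addition, one of the following holds:

(i) $\Theta$ and $\ell(\cdot;z)$ are convex.

(ii) $\Theta$ is compact, $\ell(\cdot;z)$ is continuous, $\mathbb E\sup_\Theta|\ell|<\infty$, $\lambda=0$, and $w_*$ uniquely minimizes $\mathbb E\ell(\cdot;z)$.

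Case (ii) is the classical setting of maximum likelihood and allows non-convex losses.

**Assumption 2 (Continuous Score).** For some integer $m$, the function $\xi\mapsto|\mathbb Ee^{i\xi^\top\psi}|^m$ is integrable on $\mathbb R^d$.

By Plancherel's theorem, this holds if some finite sum of independent copies of $\psi$ has a bounded density.

### 2.2 Pruning Functions and Their Moments

A *pruning function* is a measurable map $z\mapsto q(z)\in[0,1]$, read as the probability of keeping $z$. It determines the mean gradient through the moment $\mathbb E[q\psi]$. These moments form a convex set with support function $\eta\mapsto\mathbb E(\eta^\top\psi)_+$, attained by the threshold rule $q=1[\eta^\top\psi>0]$. We call $q$ *balanced* if
$$
\mathbb E[q\psi]+\lambda w_*=0 .
$$

**Assumption 3 (Reachable Target).** Some balanced $q_0$ satisfies $0<q_0<1$ and $\mathbb Eq_0<p$.

Random subsets $S_n$, however chosen, have *profile* $q$ if $n^{-1}\sum_{i\in S_n}f(z_i)\to\mathbb E[qf]$ in probability for every bounded measurable $f$.

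### 2.3 Quantifying the Teacher's Freedom

Let $h(t):=-t\log t-(1-t)\log(1-t)$ and $\sigma(t):=1/(1+e^{-t})$. The central constant is the **curation entropy**
$$
H(p):=\max\{\mathbb E\,h(q):\ q\text{ balanced},\ \mathbb Eq\le p\}.\tag{1}
$$

**Lemma 1 (Optimal Pruning Function).** *Suppose $\mathbb E\|\psi\|<\infty$. Under Assumptions 2 and 3,*
$$
0<H(p)=\min_{\eta\in\mathbb R^d,\ \mu\ge0}\Big\{\mathbb E\log\big(1+e^{\eta^\top\psi-\mu}\big)+\lambda\eta^\top w_*+\mu p\Big\}.\tag{2}
$$
*The almost surely unique maximizer in (1) is $q_*=\sigma(\eta^\top\psi-\mu)$, where $(\eta,\mu)$ attains (2). If $\lambda=0$ and $\mathbb P(\eta^\top\psi>0)>0$ for all $\eta\ne0$, then Assumption 3 holds for every $p$.*

We call the problem *well-specified* if $\mathbb E\psi=0$ and $\lambda=0$. Constants are then balanced, so Jensen's inequality gives
$$
q_*\equiv\min(p,1/2),\qquad H(p)=h(\min(p,1/2)).\tag{3}
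$$

## 3 Main Theory: How Much to Gain and What to Keep

### 3.1 Setting #1: Any Regular Learner

The first result allows discrete data.

**Theorem 1 (Regular Learners Are Super-Teachable).** *Fix $d$. Suppose that Assumption 1 holds, $\mathbb E\psi=0$, $\operatorname{Cov}\psi\succ0$ and $\lambda_n=O(n^{-1/2})$.*

*(A) One linear program yields a subset $S$ with $\|\hat w_S-w_*\|\le C/n$ whp. Consequently, whenever $\sqrt n\,c_n\to\infty$,*
$$
\|\hat w_S-w_*\|\le c_n\|\hat w_{[n]}-w_*\|\quad\text{whp}.
$$

*(B) If Assumption 2 also holds, then for every $K$, one linear program and a search over polynomially many subsets yield error at most $n^{-K}$ whp.*

*(C) For the mean of a suitable Bernoulli distribution, $\mathcal E_n(1)\ge n^{-1-o(1)}$ along a sequence of sample sizes.*

The display in (A) is the definition of super-teaching in Ma et al. Part (C) shows that the exponent in (A) cannot be improved without a further assumption.

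### 3.2 Setting #2: Continuous Scores

**Theorem 2 (Exact Teaching Exponent).** *Fix $d$ and $p$. Under Assumptions 1–3,*
$$
-\frac dn\log\mathcal E_n(p)\to H(p)\quad\text{in probability}.\tag{4}
$$
*Every sequence of optimal subsets has profile $q_*$. In particular, in a well-specified problem, $\mathcal E_n(1)=2^{-(1+o_P(1))n/d}$ and optimal subsets have size $(1/2+o_P(1))n$.*

In a well-specified problem, each example therefore supplies one bit of precision, shared among the $d$ coordinates. The noise level and the Fisher information do not affect the exponent. When $\lambda=0$ and $\mathbb E\psi\neq0$, some of these bits are spent on removing bias, and $H(1)<\log2$.

**Sketch of Proof of Theorem 2.** About $e^{nH(p)}$ subsets have a gradient tending to zero, and almost all of them resemble a draw from $q_*$. A first-moment bound shows that they cannot achieve a resolution finer than $e^{-nH(p)/d}$. Conversely, their gradients rarely collide, so balls of slightly larger radius around them cover a volume that is only polynomially small. A reserve of $o(n)$ examples then shifts this set onto the origin.

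### 3.3 Setting #3: Growing Dimension

Let $z=(x,y)$ with $x\sim\mathcal N(0,I_d)$, and let $\Theta=\mathbb R^d$. Write $x=(x^\parallel,x^\perp)\in\mathbb R^k\times\mathbb R^{d-k}$ with $k$ fixed. The law of $(x^\parallel,y)$ is fixed, $x^\perp$ is independent of this pair, and $w_*=(w_*^\parallel,0)$ with $w_*^\parallel\ne0$ fixed.

The loss is $\ell(x^\top w;y)$, with $\ell(\cdot;y)\in C^2$ and $0<\ell''\le C$. With the residual $r:=\ell'(x^\top w_*;y)$, the score is $(rx^\parallel,rx^\perp)$. We define $H(p)$ and $q_*$ from $\psi^\parallel:=rx^\parallel$ and $w_*^\parallel$, so they do not depend on $d$.

**Theorem 3 (The Exponent Is Uniform in the Dimension).** *Suppose that $r$ and $\psi^\parallel$ are square-integrable and that $\psi^\parallel$ satisfies Assumptions 2 and 3. Then (4) holds along every sequence with $d\ge k$ and $n/d\to\infty$. Optimal subsets have profile $q_*$ with respect to functions of $(x^\parallel,y)$.*

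This includes the proportionate regime. For every $\delta>0$ there is $\phi_0>0$ such that, whenever $\phi:=d/n\le\phi_0$, with probability at least $1-\delta$,
$$
e^{-(H(p)+\delta)/\phi}\le\mathcal E_n(p)\le e^{-(H(p)-\delta)/\phi}.
$$

**Sketch of Proof of Theorem 3.** We first select on $(x^\parallel,y)$ alone, which leaves the other $d-k$ coordinates Gaussian. We then cancel those coordinates one at a time. At each step, we reweight the surviving subsets around the mode of a Gaussian kernel density estimate. The reweighted family is sub-Gaussian, which makes the step fail with probability only $O(1/n)$.

## 4 Connecting Theory to Practice

### 4.1 Theory Prediction: Teaching with the Wrong Labels

**Corollary 1.** *Let $x\sim\mathcal N(0,I_d)$, $d\ge2$ and $\lambda_n\to0$. Let the target $w_*\ne0$ and a generator $w_g\neq0$ have fixed norms and a fixed angle. Theorem 3 applies, for every $p$, to:*

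*(a) least squares with $y=x^\top w_g+e$, where $e$ is independent centered Gaussian noise of fixed positive variance;*

*(b) logistic regression with $y\in\{\pm1\}$ and $\mathbb P(y=1\mid x)=\sigma(x^\top w_g)$;*

*(c) least squares with $y=\operatorname{sign}(x^\top w_g)$, unless $w_g$ is a negative multiple of $w_*$.*

*In (a) and (b) with $w_g=w_*$, the exponent is given by (3).*

In (a) and (b), deletion alone can thus plant any nonzero coefficient vector to exponential precision. Case (c) is the classification model of Dohmatob et al., with vanishing regularization.

### 4.2 Revisiting Reported Experiments

Ma et al. (2018, Tables 1 and 2) ran an integer programming solver on well-specified ridge regression. They report the median ratio of the subset's error to the full-sample error. The table compares these values with our leading term.

| $n$ | $d$ | Reported ratio | $2^{-n/d}$ | Reported fraction kept |
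|---|---|---|---|---|
| 32 | 32 | $0.64$ | $0.5$ | 0.86 |
| 32 | 16 | $0.43$ | $0.25$ | 0.59 |
| 32 | 8 | $0.15$ | $0.063$ | 0.47 |
| 32 | 4 | $0.0072$ | $0.0039$ | 0.53 |
| 16 | 2 | $0.0078$ | $0.0039$ | 0.50 |
| 32 | 2 | $0.0033$ | $2^{-16}$ | 0.55 |
| 64 | 2 | $0.0075$ | $2^{-32}$ | 0.70 |
| 256 | 2 | $0.0056$ | $2^{-128}$ | 0.84 |
| 1024 | 2 | $0.0041$ | $2^{-512}$ | 0.92 |

Our results are asymptotic, so the comparison is only indicative. For $n/d\le8$, the two columns agree within a factor of $2.5$. Beyond that the reported ratio levels off, which suggests that the solver no longer finds the best subset.

## 5 Related Work

**Super-Teaching.** Ma et al. (2018) obtain error $n^{-k+o(1)}$ for the Gaussian mean with subsets of fixed size $k$. The closest work is that of Barak-Pelleg and Berend (2026), described in the introduction. It also covers irregular and heavy-tailed models, which we do not. Our Lemma 4 uses a second-moment count over subsets of fixed size, as Ma et al. do.

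**Data Curation.** Sorscher et al. (2022), Kolossov et al. (2024) and Dohmatob et al. (2025) analyze rules that select each example separately. From the last paper we take the reduction to moments, the convex body they form, and the separation of a few special directions from a Gaussian remainder. We do not need its random matrix formulae.

**Number Partitioning.** Exponentially small sums of random numbers go back to Karmarkar et al. (1986) and Lueker (1998). Costello (2009) and Turner et al. (2020) obtain discrepancy of order $\sqrt n\,2^{-n/d}$ for *signed* sums of Gaussian vectors. For a centered sample mean, our exponent $\log 2$ is the one these works lead one to expect. A one-dimensional entropy similar to (2) appears in Borgs et al. (2004).

Our setting adds nonlinear learners, scores with nonzero mean, and weights in $\{0,1\}$. The last difference matters in high dimension. Two random subsets are positively correlated, so a direct second-moment bound loses a factor exponential in $d$.

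**Proof Techniques.** Our collision bound is a continuous version of subset-sum hashing (Impagliazzo and Naor, 1996), and Lemma 3 is Shapley–Folkman rounding. Adding constraints one at a time is standard for the perceptron (Talagrand, 2011; Nakajima and Sun, 2023). Giving up a little entropy to obtain a concentrated measure is an idea found in Austin (2018) and Eldan (2020). Our potential function pays this cost once, rather than at each of the $d-k$ steps.

## 6 Concluding Remarks

For smooth learners with continuous scores, the power of subset selection is described by one convex problem over pruning functions. Its value is the error exponent, and its solution describes the best subsets.

**Future Directions.** Three questions remain open.

*(i) Efficient teachers.* Theorems 2 and 3 are existence results. The barriers known for number partitioning (Gamarnik and Kızıldağ, 2023) suggest that exponential precision is computationally hard in fixed dimension.

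*(ii) Fixed aspect ratio.* Theorem 3 gives the leading term as $d/n\to0$. It does not give the exact limit at each fixed ratio.

*(iii) Mixed data.* We do not determine the exact rate when the score has both discrete and continuous parts.

---

# Appendix

## A Main Ingredients of the Proofs

We write $H=H(p)$. The constants $c,C>0$ may change from line to line.

Under Assumption 2, Fourier inversion shows that every signed sum $\pm\psi_1\pm\dots\pm\psi_m$ has a bounded continuous density. Hence $\psi$ is not supported on a hyperplane. Also, $\mathbb P(\|\psi-a\|\le s)^m\le\mathbb P(\|\psi_1+\dots+\psi_m-ma\|\le ms)$, so
$$
\sup_a\mathbb P(\|\psi-a\|\le s)\le Cs^{d/m}.\tag{5}
$$

Call $\bar a\in\mathbb R^d$ an *inner moment* if $\mathbb E(\eta^\top\psi)_+>\eta^\top\bar a$ for all $\eta\ne0$. The identity
$$
u_+-q_0u=(1-q_0)u_++q_0u_-\tag{6}
$$
with $u=\eta^\top\psi$ shows that $-\lambda w_*=\mathbb E[q_0\psi]$ is an inner moment under Assumptions 2 and 3.

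In Lemmas 2–4 and Proposition 1, $d$ is fixed and $\mathbb E\|\psi\|^2<\infty$.

**Lemma 2 (Gradient and Error).** *Suppose that Assumption 1 holds.*

*(A) Whp, every $S$ with $\hat w_S\in U$ satisfies $\|\Delta_S\|\le C\|\hat w_S-w_*\|$.*

*(B) Let $S_n$ have a profile $q>0$, constant in case (ii), and let $\Delta_{S_n}\to0$ in probability. Then whp $\hat w_{S_n}$ exists and $\|\hat w_{S_n}-w_*\|\le C\|\Delta_{S_n}\|$.*

**Lemma 3 (Rounding).** *Let $\bar a$ be an inner moment. There are $c,R>0$ such that, whp as $t\to\infty$, every point within $ct$ of $t\bar a$ is within $R$ of $\psi(T)$ for some $T\subseteq[t]$. The set $T$ is obtained from one linear program.*

**Lemma 4 (Hitting a Small Set).** *Suppose that Assumption 2 holds and $\bar a$ is an inner moment. Fix $K$ and radii $\rho_t=o(t)$. Uniformly over Borel sets $A\subseteq B(t\bar a,\rho_t)$ of volume at least $t^{-K}$, whp some $T\subseteq[t]$ has $\psi(T)\in A$.*

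Define $\mathcal S(\epsilon):=\{S:1\le|S|\le pn,\ \|\Delta_S\|\le\epsilon\}$.

**Proposition 1 (Counting Subsets).** *Suppose that Assumptions 2 and 3 hold. Let $\epsilon=\epsilon_n\to0$ with $n^{-1}\log(1/\epsilon)\to\kappa\in[0,\infty)$, and fix $\delta>0$.*

*(A) Fix $\alpha\ge0$ and a measurable $f$ with $|f|\le1$. Whp, at most $e^{n(H-d\kappa-2\alpha^2+\delta)}$ sets $S\in\mathcal S(\epsilon)$ satisfy*
$$
\Big|\frac1n\sum_{i\in S}f(z_i)-\mathbb E[q_*f]\Big|\ge3\alpha .\tag{7}
$$
*For $\alpha=0$, this bounds $|\mathcal S(\epsilon)|$.*

*(B) If $d\kappa<H$, then whp $|\mathcal S(\epsilon)|\ge e^{n(H-d\kappa-\delta)}$.*

**Proposition 2 (Gaussian Slabs).** *Fix $\delta>0$ and $\rho\in(0,1]$. Let $\mathcal V$ be a finite subset of the unit ball of $\mathbb R^n$ with at most $e^{\delta n}$ points in any ball of radius $\rho$. Suppose that $\epsilon\in(0,1]$ and*
$$
\log|\mathcal V|\ge D\log(1/\epsilon)+4\delta n .
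$$
*Let $g_1,\dots,g_D\sim\mathcal N(0,I_n)$ be independent. With probability at least $1-C(\delta,\rho)D/n$, some $v\in\mathcal V$ satisfies $|g_j^\top v|\le\epsilon$ for all $j$.*

## B Proof of Proposition 1

### B.1 Part (A)

Given the pool, let $Q$ be the law of a subset that contains each $i$ independently with probability $q_*(z_i)$. By Lemma 1,
$$
\log Q(T)=\eta^\top\psi(T)-\mu|T|-\sum_{i=1}^n\log\big(1+e^{\eta^\top\psi_i-\mu}\big).
$$
Let $\mathcal F$ consist of the sets $T$ with $|T|\le pn$ and $\|\Delta_T\|\le\epsilon+n^{-1/4}$ that satisfy (7) with $2\alpha$ in place of $3\alpha$. By (2) and the law of large numbers, $\log Q(T)\ge-n(H+o_P(1))$ uniformly on $\mathcal F$.

If $\alpha>0$, then whp $n^{-1}\sum_iq_*(z_i)f(z_i)$ is within $\alpha$ of $\mathbb E[q_*f]$. Hoeffding's inequality then gives $Q(\mathcal F)\le2e^{-2\alpha^2n}$, a bound which is trivial for $\alpha=0$. Therefore, whp,
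$$
|\mathcal F|\le M:=e^{n(H-2\alpha^2+\delta/2)}.
$$
This proves (A) when $\kappa=0$.

Now let $\kappa>0$. By (5) and a union bound over at most $n^m$ sets, whp $\mathcal S(\epsilon)$ contains no set of size less than $m$. Also, whp $m\max_i\|\psi_i\|\le n^{3/4}$. On these events and for large $n$, each set to be counted is a disjoint union $I\cup T$ with $|I|=m$ and $T\in\mathcal F$.

The family $\mathcal F_I:=\{T\in\mathcal F:T\cap I=\emptyset\}$ depends only on the examples outside $I$, while $\psi(I)$ has a bounded density. Hence
$$
\mathbb E\sum_{|I|=m}1\big[|\mathcal F_I|\le M\big]\cdot\#\{T\in\mathcal F_I:\|\Delta_{I\cup T}\|\le\epsilon\}\le Cn^mM(n\epsilon)^d .
$$
Whp all the indicators equal one. Markov's inequality completes the proof. ∎

### B.2 Part (B)

Choose $H'$ with $\max(d\kappa,H-\delta/2)<H'<H$. Mixing $q_*$ with a small multiple of $q_0$ gives a balanced $q$ with $0<q<1$, $\mathbb Eq<p$ and, by concavity, $\mathbb Eh(q)>H'$. Put $\bar a:=\mathbb E[q\psi]=-\lambda w_*$. Choose $\theta\in(0,1)$ slightly below $1-d\kappa/H'$, so that
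$$
(1-\theta)H'>d\kappa,\qquad\theta H'>H-d\kappa-\delta .
$$
Split $[n]$ into blocks $I_1,I_2,I_3$ with $|I_1|=\lfloor\theta n\rfloor$ and
$$
|I_3|=t:=\big\lceil n^{3/4}+n|\lambda_n-\lambda|^{1/2}\big\rceil=o(n).
$$

For $j=1,2$, let $Q_j$ be the law of independent selection from $I_j$ with probabilities $q(z_i)$. Call $T\subseteq I_j$ *typical* if
$$
\big||T|-|I_j|\,\mathbb Eq\big|\le n^{2/3},\qquad\big\|\psi(T)-|I_j|\bar a\big\|\le n^{2/3},\qquad Q_j(T)\le e^{-|I_j|H'}.
$$
By Chebyshev's inequality and the law of large numbers, a draw from $Q_j$ is typical whp, jointly over the pool and the draw.

**Step 1: The Second Block Covers a Large Volume.** Let $\mathcal T$ be the family of typical subsets of $I_2$. Whp, $Q_2(\mathcal T)\ge1/2$. Define
$$
\Gamma:=\sum_{T,T'\in\mathcal T}Q_2(T)Q_2(T')\,1\big[\|\psi(T)-\psi(T')\|\le2\epsilon\big].
$$
Pairs with $|T\triangle T'|<m$ contribute at most $(n+1)^me^{-|I_2|H'}$. This is at most $\epsilon^d$ for large $n$.

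For the other pairs, drop the typicality requirement and draw $T,T'$ independently given the pool. Conditionally on $(T,T')$, the examples are independent. Those in $T\triangle T'$ have the bounded density $q(1-q)/\mathbb E[q(1-q)]$ with respect to $P$. When there are at least $m$ of them, $\psi(T)-\psi(T')$ therefore has a density bounded by a constant. These pairs contribute at most $C\epsilon^d$ in expectation. Thus $\Gamma\le n\epsilon^d$ whp.

Let $F:=\sum_{T\in\mathcal T}Q_2(T)1_{B(\psi(T),\epsilon)}$ and $A_0:=\{F>0\}$. Then $\int F\ge c\epsilon^d$ and $\int F^2\le C\epsilon^d\Gamma$. By Cauchy–Schwarz, whp,
$$
\operatorname{vol}(A_0)\ge\frac{(\int F)^2}{\int F^2}\ge\frac cn\ge t^{-2}.
$$

**Step 2: The Third Block Hits This Volume.** Draw $T_1\sim Q_1$ and set $A:=-n\lambda_nw_*-\psi(T_1)-A_0$. This set is independent of the third block. When $T_1$ is typical, every point of $A$ is within $O(n^{2/3}+n|\lambda_n-\lambda|)=o(t)$ of $t\bar a$.

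By Lemma 4, whp some $T_3\subseteq I_3$ has $\psi(T_3)\in A$. By the definition of $A_0$, there is then $T_2\in\mathcal T$ such that $S=T_1\cup T_2\cup T_3$ has $\|n\Delta_S\|\le\epsilon$. Since $|S|=n\mathbb Eq+o(n)$, we get $S\in\mathcal S(\epsilon)$.

**Step 3: The First Block Supplies the Count.** By Markov's inequality, whp over the pool, the typical sets $T_1$ that admit such a completion have $Q_1$-mass at least $1/2$. There are therefore at least $\frac12e^{|I_1|H'}$ of them, and their completions are distinct. ∎

## C Proof of Proposition 2

Constants here depend only on $\delta$ and $\rho$. We may assume that $D\geq1$ and $n$ is large. For nonempty $\mathcal W\subseteq\mathcal V$, define
$$
\Phi(\mathcal W):=\max_{a\in\mathbb R^n}\ \log\sum_{v\in\mathcal W}e^{-\delta n\|v-a\|^2},
$$
and put $\Phi(\emptyset):=-\infty$. Taking $a=0$ gives $\Phi(\mathcal V)\ge D\log(1/\epsilon)+3\delta n$.

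**Claim.** *Suppose that $\Phi(\mathcal W)\ge\log(1/\epsilon)+2\delta n$, and let $g\sim\mathcal N(0,I_n)$. There is a unit vector $e$, determined by $\mathcal W$, such that with probability at least $1-C/n$ the set $\mathcal W':=\{v\in\mathcal W:|g^\top v|\le\epsilon\}$ satisfies*
$$
\Phi(\mathcal W')\ge\Phi(\mathcal W)-\log(1/\epsilon)-C\big(1+(g^\top e)^2\big).\tag{8}
$$

Apply the claim to $g_1,\dots,g_D$ in turn, stopping if its hypothesis fails. Each $e_j$ is determined by $g_1,\dots,g_{j-1}$, so the last terms in (8) have total expectation at most $2CD$. Except with probability $O(D/n)$, they sum to at most $\delta n$ and no step violates (8). On that event, induction shows that the potential after $j$ steps is at least $(D-j)\log(1/\epsilon)+2\delta n$. The process therefore runs for all $D$ steps and ends with a nonempty set. It remains to prove the claim.

**Step 1: A Sub-Gaussian Measure.** Let $a$ attain $\Phi(\mathcal W)$, and define the probability measure $\nu(v):=e^{-\delta n\|v-a\|^2-\Phi(\mathcal W)}$ on $\mathcal W$. Using the same $a$ for $\mathcal W'$ gives
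$$
\Phi(\mathcal W')\ge\Phi(\mathcal W)+\log\nu(\mathcal W').\tag{9}
$$
Comparing the maximizer $a$ with $a+\xi/(2\delta n)$ gives
$$
\mathbb E_\nu e^{\xi^\top(v-a)}\le e^{\|\xi\|^2/(4\delta n)}\quad\text{for all }\xi\in\mathbb R^n.\tag{10}
$$

Every point has mass at most $e^{-\Phi(\mathcal W)}\le\epsilon e^{-2\delta n}$. For a subspace $E$ of dimension at most two, the points of the unit ball within $\rho/2$ of $E$ are covered by $C$ balls of radius $\rho$. Hence
$$
\nu\{v:\operatorname{dist}(v,E)\le\rho/2\}\le C\epsilon e^{-\delta n}.\tag{11}
$$

Let $e:=a/\|a\|$, or any unit vector if $a=0$. Write $v=(e^\top v)e+s_v\hat v$, where $s_v\ge0$ and $\hat v\perp e$ is a unit vector. Let $\nu'$ be $\nu$ conditioned on $s_v>\rho/2$. By (11), $\nu'\le2\nu$.

For a unit vector $\xi\perp e$, we have $\xi^\top(v-a)=s_v\xi^\top\hat v$. Thus (10) gives
$$
\nu'\{|\xi^\top\hat v|>s\}\le4e^{-cns^2},\qquad\mathbb E_{\nu'}(\xi^\top\hat v)^2\le C/n.\tag{12}
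$$

**Step 2: A Conditional Second Moment.** Condition on $\tau:=g^\top e$, and put $b:=2(|\tau|+1)/\rho\ge2$. The event $v\in\mathcal W'$ says that the standard normal variable $g^\top\hat v$ lies in an interval $J_v\subseteq[-b,b]$ of length at least $2\epsilon$. Its conditional probability satisfies $\pi_v\ge\frac12\epsilon e^{-b^2/2}$. Set
$$
Y:=\sum_v\nu'(v)\frac{1[v\in\mathcal W']}{\pi_v},\qquad R(v,w):=\frac{\mathbb P(v,w\in\mathcal W'\mid\tau)}{\pi_v\pi_w}.
$$
Then $\mathbb E[Y\mid\tau]=1$ and $\mathbb E[Y^2\mid\tau]=\mathbb E_{\nu'\otimes\nu'}R(v,w)$.

Let $\omega:=\hat v^\top\hat w$. For $|\omega|<1$, the joint density of $(g^\top\hat v,g^\top\hat w)$, divided by the product of its marginals, is
$$
K_\omega(x,y)=\frac1{\sqrt{1-\omega^2}}\exp\Big(\frac{2\omega xy-\omega^2(x^2+y^2)}{2(1-\omega^2)}\Big)\le\frac{e^{\omega xy}}{\sqrt{1-\omega^2}}.
$$
The inequality follows from $2\omega xy\le x^2+y^2$. We have $R(v,w)=\mathbb EK_\omega(X_v,X_w)$, where $X_v,X_w$ are independent standard normals conditioned on $J_v,J_w$. Put $\bar x_v:=\mathbb EX_v\in[-b,b]$. Every pair falls under at least one of three cases.

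- If $|\omega|\le b^{-2}$, use $e^u\le1+u+u^2$ for $|u|\le1$ and $(1-\omega^2)^{-1/2}\le1+\omega^2$. This gives $R\le1+\omega\bar x_v\bar x_w+2\omega^2b^4$. This expression is nonnegative for every $\omega$.
- If $|\omega|>b^{-2}$ and $\operatorname{dist}(w,\operatorname{span}(e,v))=s_w\sqrt{1-\omega^2}>\rho/2$, then $R\le(2/\rho)e^{b^2}$. By (12), such pairs have mass at most $4e^{-cn/b^4}$.
- If this distance is at most $\rho/2$, then $R\le1/\pi_w\le2e^{b^2/2}/\epsilon$. By (11), such pairs have mass at most $C\epsilon e^{-\delta n}$.

By (12), $\mathbb E_{\nu'\otimes\nu'}\omega^2\le C/n$. By (12) and Cauchy–Schwarz,
$$
\mathbb E_{\nu'\otimes\nu'}[\omega\bar x_v\bar x_w]=\|\mathbb E_{\nu'}\bar x_v\hat v\|^2=\sup_{\|\xi\|=1}\big(\mathbb E_{\nu'}\bar x_v\,\xi^\top\hat v\big)^2\le Cb^2/n .
$$
For $|\tau|\le\log n$, it follows that
$$
\operatorname{Var}(Y\mid\tau)\le\frac{Cb^4}n+Ce^{b^2-cn/b^4}+Ce^{b^2/2-\delta n}\le\frac{C'b^4}n .
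$$

**Step 3: Conclusion.** Chebyshev's inequality gives
$$
\mathbb P(Y<1/2)\le C\,\mathbb E[b^4]/n+\mathbb P(|\tau|>\log n)\le C/n .
$$
When $Y\ge1/2$, we have $\nu(\mathcal W')\ge\nu'(\mathcal W')/2\ge\epsilon e^{-b^2/2}/8$. Substituting this into (9) proves (8). ∎

## D Proofs of Theorems 1, 2 and 3, and of Corollary 1

### D.1 Proof of Theorem 1

Since $\mathbb E\psi=0$ and $\operatorname{Cov}\psi\succ0$, the origin is an inner moment. Let $t:=\lceil n^{3/4}\rceil$ and keep the first $n-t$ examples. The vector $v:=-\psi([n-t])-n\lambda_nw_*$ has norm at most $n^{2/3}$ whp. Whatever we add from the last $t$ examples, the resulting set has profile $q\equiv1$.

**Part (A).** Lemma 3 selects some of the last $t$ examples with score sum within $R$ of $v$. Then $\|\Delta_S\|\le R/n$, and Lemma 2(B) gives error at most $C/n$.

By the central limit theorem, $\mathbb P(\sqrt n\|\Delta_{[n]}\|\le s_n)\to0$ whenever $s_n\to0$. By Lemma 2(A), the same holds for $\sqrt n\|\hat w_{[n]}-w_*\|$. Taking $s_n=C/(\sqrt n\,c_n)$ gives the comparison.

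**Part (B).** Apply Lemma 4 to the last $t$ examples with $A=B(v,n^{-K})$, and then Lemma 2(B). The proof of Lemma 4 finds the subset with one linear program and a search over subsets of bounded size.

**Part (C).** Let the Bernoulli parameter be $w_*=\sum_{j\ge2}2^{-j!}$. Write its partial sum up to $j$ as $a/b$ with $b=2^{j!}$. Put $s:=w_*-a/b\le2b^{-j-1}$ and $n:=\lfloor1/(2bs)\rfloor$, so that $b=n^{o(1)}$ as $j\to\infty$.

A subset mean is a fraction with denominator at most $n$. It either equals $a/b$ or differs from it by at least $1/(bn)\ge2s$. Its error is therefore at least $s\ge1/(2b(n+1))=n^{-1-o(1)}$. ∎

### D.2 Proof of Theorem 2

Let $S_n$ minimize $\|\Delta_S\|$ over $1\le|S|\le pn$. Proposition 1(A) with $\alpha=0$ and $d\kappa>H$, together with Proposition 1(B), gives
$$
\|\Delta_{S_n}\|=e^{-n(H+o_P(1))/d}.\tag{13}
$$
By Lemma 2(A), $\mathcal E_n(p)\ge e^{-n(H+o_P(1))/d}$.

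Next fix $f$ and $\alpha>0$. Apply Proposition 1(A) with $d\kappa=\max(H-\alpha^2,H/2)$ and $\delta=\alpha^2/2$. The bound is less than one, so whp no set in $\mathcal S(e^{-\kappa n})$ satisfies (7). Hence any sequence of subsets within the budget whose gradients satisfy (13) has profile $q_*$.

This applies to $S_n$. The function $q_*$ is positive, and in case (ii) it is constant by (3). Lemma 2(B) now gives the matching upper bound on $\mathcal E_n(p)$. Finally, Lemma 2(A) shows that optimal subsets also satisfy (13), so they have profile $q_*$. ∎

### D.3 Proof of Theorem 3

Put $N:=n/d$ and $D:=d-k$. Passing to subsequences, assume that $d$ is constant or tends to infinity. For $\beta>0$, let $\epsilon:=e^{-\beta N}$ and $\kappa:=\lim\beta/d$. Then
$$
D\log(1/\epsilon)=n(\beta-k\kappa+o(1)).\tag{14}
$$
We apply Proposition 1 in dimension $k$ to $\psi^\parallel$, and write $\mathcal S^\parallel(\epsilon)$ for its family of subsets. This family is independent of the $x_i^\perp$.

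Let $r_S:=(r_i1[i\in S])_{i\le n}$. The last $D$ coordinates of $\Delta_S$ are $g_j^\top r_S/n$, where $g_1,\dots,g_D$ are the columns of the matrix with rows $x_i^\perp$. By (5), for $s\le 1$,
$$
\mathbb P(|r|\le s)\le\mathbb P(\|\psi^\parallel\|\le\sqrt s)+\mathbb P(\|x^\parallel\|\ge1/\sqrt s)\le Cs^c.\tag{15}
$$

**Step 1: A Subset with a Small Gradient.** Let $\beta<H$ and $\delta:=(H-\beta)/7$. Fix $\gamma\in(0,1/2)$ with $h(\gamma)\le\delta$. At most $e^{\delta n}$ sets have size at most $\gamma n$. Define
$$
\mathcal V:=\{r_S/\|r_{[n]}\|:\ S\in\mathcal S^\parallel(\epsilon),\ |S|>\gamma n\}.
$$
Distinct sets give distinct points, since almost surely no residual is zero. By Proposition 1(B) and (14), whp $\log|\mathcal V|\ge D\log(1/\epsilon)+4\delta n$.

Choose $s>0$ with $\mathbb P(|r|\le s)<\gamma/2$. Whp, at most $\gamma n/2$ residuals have $|r_i|\le s$, and $\|r_{[n]}\|^2\le2n\mathbb Er^2$. If the points of $S$ and $S'$ lie in one ball of radius $\rho$, then
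$$
|S\triangle S'|\le\gamma n/2+8\rho^2n\,\mathbb Er^2/s^2\le\gamma n
$$
for a small constant $\rho$. Each such ball thus contains at most $e^{\delta n}$ points.

Apply Proposition 2 conditionally on the $(x_i^\parallel,y_i)$. Since $D/n\to0$, whp it gives a set with $\gamma n<|S|\le pn$ and
$$
\|\Delta_S\|\le\epsilon+\epsilon\sqrt D\,\|r_{[n]}\|/n\le2\epsilon .
$$

**Step 2: From Gradient to Error.** Choose $a>0$ so small that, for every unit vector $e$, each of the events
$$
|x^\top e|\notin[a,1/a],\qquad\min_{|u|\le1}\ell''(x^\top w_*+u;y)<a
$$
has probability less than $\gamma/5$. As $e$ varies, events of the first type form a class of VC dimension $O(d)$. Their empirical frequencies are therefore uniformly within $O_P(\sqrt{d/n})$ of their probabilities (Vershynin, 2018, Theorem 8.3.23).

Whp, for every $e$, at least $\gamma n/2$ members of $S$ avoid both events. The convex function $u\mapsto L_S(w_*+ue)$ then has second derivative at least $\gamma a^3/2$ on $[0,a]$. For large $N$, its derivative is positive for all $u>4\epsilon/(\gamma a^3)$. Hence $\hat w_S$ exists and $\|\hat w_S-w_*\|\le C\epsilon$. Since $\beta<H$ was arbitrary, this proves the upper bound on $\mathcal E_n(p)$.

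**Step 3: Very Small Subsets Fail.** Consider sets with $1\le|S|<d/N$. They exist only if $d>N$, and there are at most $(eN^2)^{d/N}=e^{o(d)}$ of them.

The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\le n_2$, lie within $\sqrt{n_1}+u$ of $\sqrt{n_2}$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). By a union bound, whp, for all these sets and all $\xi\in\mathbb R^S$,
$$
\Big\|\sum_{i\in S}\xi_ix_i^\parallel\Big\|\le\frac{\sqrt d}2\|\xi\|\le\Big\|\sum_{i\in S}\xi_ix_i^\perp\Big\|.
$$
The least-norm minimizer lies in the span of the selected $x_i$. Thus $\|\hat w_S^\parallel\|\le\|\hat w_S^\perp\|$, which forces $\|\hat w_S-w_*\|\ge\|w_*\|/\sqrt2$.

**Step 4: All Other Subsets.** By (15), there is a constant $C_1$ with $\mathbb P(|r|\le N^{-C_1})\le N^{-3}$ for large $N$. By Markov's inequality, whp fewer than $n/(2N^2)$ residuals are this small. Every set with $|S|\ge d/N=n/N^2$ then has $\|r_S\|^2\ge nN^{-C}$.

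For $G\sim\mathcal N(0,I_D)$, we have $\mathbb P(\|G\|\le u\sqrt D)\le(\sqrt e\,u)^D$. Conditionally on the $(x_i^\parallel,y_i)$, each such set therefore has $\|\Delta_S^\perp\|\le\epsilon$ with probability at most $(\epsilon N^C)^D$.

Fix $f$, $\alpha\ge0$ and $\delta>0$. Use Proposition 1(A), (14) and $D\log N=o(n)$. Whp, the conditional expected number of sets with $d/N\le|S|\le pn$ that satisfy (7) and $\|\Delta_S\|\le\epsilon$ is at most
$$
\exp\big(n(H-2\alpha^2-\beta+\delta+o(1))\big).\tag{16}
$$

Whp the design matrix has operator norm at most $2\sqrt n$. Since $\ell''\le C$, it follows that $\|\Delta_S\|\le C\|\hat w_S-w_*\|$ for all $S$. Taking $\alpha=0$, $\beta>H$ and $\delta$ small in (16) proves the lower bound on $\mathcal E_n(p)$.

For $\alpha>0$, take $\max(0,H-2\alpha^2)<\beta<H$ and $\delta$ small. By Steps 2 and 3, whp every optimal subset has $\|\Delta_S\|\le\epsilon$ and $|S|\ge d/N$. By (16), whp none of them satisfies (7). This proves the statement on profiles. ∎

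### D.4 Proof of Corollary 1

After a rotation, take $k=2$ and write $u:=x^\parallel$. The moment and curvature conditions are immediate.

**Assumption 2.** With the noise fixed in (a), or the label fixed in (b) and (c), the score has the form $F(u)=\chi(t)u$, where $t=u^\top v$. Its Jacobian determinant is $J=\chi(t)\,(t\chi(t))'$.

- In (a), $v=w_*-w_g$ and $\chi(t)=t-e$, so $J=(t-e)(2t-e)$.
- In (b), $v=w_*$ and $\chi(t)=-y\sigma(-yt)$. With $s=yt$, we get $|J|=\sigma(-s)^2|1-s\sigma(s)|$. The last factor has one simple zero and is bounded below away from it.
- In (c), $v=w_*$ and $\chi(t)=t-y$, so $J=(t-y)(2t-y)$.

In each case, $\mathbb E|J|^{-a}<\infty$ for small $a>0$. The map $t\mapsto t\chi(t)$ is at most two-to-one, so every nonzero point has at most two preimages under $F$. By a change of variables, the density $f$ of $F(u)$, for standard Gaussian $u$, satisfies $\int f^{1+a}\le C\,\mathbb E_u|J|^{-a}$.

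In (a), average over $e$ using Jensen's inequality. In (b) and (c), bound the density of the score by the sum of the two densities for $y=\pm1$. In all cases $\psi^\parallel$ has a density in $L^{1+a}$, and the Hausdorff–Young inequality gives Assumption 2.

**Assumption 3.** We check the last condition of Lemma 1. In (a) and (b), $r$ takes both signs with positive probability given $x$, which suffices.

In (c), we need an open set of $u$ with $u^\top w_g>0$ and $(u^\top w_*-1)\,\eta^\top u>0$. If $\eta$ is not a positive multiple of $w_g$, take $u$ small with $u^\top w_g>0>\eta^\top u$. Otherwise take $u^\top w_g>0$ and $u^\top w_*>1$, which is possible because $w_g$ is not a negative multiple of $w_*$.

Finally, $\mathbb E\psi=0$ in (a) and (b) when $w_g=w_*$. ∎

## E Proofs of Lemmas

### E.1 Proof of Lemma 1

Let $\Lambda(\eta,\mu)$ be the objective in (2), and put $u:=\eta^\top\psi-\mu$. Since $q_0$ is balanced,
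$$
\Lambda(\eta,\mu)\ge\mathbb E[u_+-q_0u]+\mu(p-\mathbb Eq_0).
$$
The right side is continuous and positively homogeneous. By (6), it is positive at every $(\eta,\mu)\ne0$ with $\mu\ge0$. Thus $\Lambda$ attains its minimum.

At the minimum, the first-order conditions say that $q_*=\sigma(u)$ is balanced, $\mathbb Eq_*\le p$ and $\mu(p-\mathbb Eq_*)=0$. We also have $h(q)+qu\le\log(1+e^u)$, with equality only at $q=\sigma(u)$. Taking expectations shows that every feasible $q$ has $\mathbb Eh(q)\le\Lambda(\eta,\mu)$, with equality exactly at $q_*$. Moreover, $H\ge\mathbb Eh(q_0)>0$.

For the last statement, the hypothesis makes $\eta\mapsto\mathbb E\log(1+e^{\eta^\top\psi})$ coercive. At its minimizer, $\sigma(\eta^\top\psi)$ is balanced. Take $q_0:=(p/2)\,\sigma(\eta^\top\psi)$. ∎

### E.2 Proof of Lemma 2

(A) On $U$, the Hessian of every $L_S$ has norm at most $\lambda_n+n^{-1}\sum_{i\le n}\sup_U\|\nabla^2\ell(\cdot;z_i)\|$. This is at most $C$ whp. The claim follows from $\nabla L_S(\hat w_S)=0$.

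(B) By truncation, the convergence defining a profile extends to integrable $f$. Hence $\nabla^2L_{S_n}(w_*)\to\mathbb E[q\nabla^2\ell(w_*;z)]+\lambda I$. This limit is positive definite: in case (i) the Hessians are positive semidefinite and $q>0$, and in case (ii) $q$ is constant.

By dominated convergence, $\mathbb E\sup_{\|w-w_*\|\le a}\|\nabla^2\ell(w;z)-\nabla^2\ell(w_*;z)\|\to0$ as $a\to0$. So, for a small fixed $a$, whp $L_{S_n}$ is $c$-strongly convex on $B(w_*,a)$. Since $\Delta_{S_n}\to0$, it has a stationary point in this ball within $\|\Delta_{S_n}\|/c$ of $w_*$.

In case (i), this point is the unique global minimizer. In case (ii), the class $\{\ell(w;\cdot):w\in\Theta\}$ is covered by finitely many $L^1$ brackets of any given size (van der Vaart, 1998, Example 19.8). Applying profile convergence to their endpoints gives $L_{S_n}\to q\,\mathbb E\ell(\cdot;z)$ uniformly on $\Theta$. Hence whp every global minimizer lies in $B(w_*,a)$. ∎

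### E.3 Proof of Lemma 3

By compactness, $\mathbb E(\eta^\top\psi)_+\ge\eta^\top\bar a+3c$ for all unit $\eta$ and some $c>0$. Choose $R_0$ with $\mathbb E[\|\psi\|\,1[\|\psi\|>R_0]]\le c$, and let $I:=\{i\le t:\|\psi_i\|\le R_0\}$. The law of large numbers on a finite net of the sphere gives, whp,
$$
\sum_{i\in I}(\eta^\top\psi_i)_+\ge t(\eta^\top\bar a+c)\quad\text{for all unit }\eta .
$$
The left side is the support function of the convex set $\{\sum_{i\in I}b_i\psi_i:b\in[0,1]^I\}$. This set therefore contains $B(t\bar a,ct)$.

For $v$ in this ball, take a vertex of the polytope $\{b\in[0,1]^I:\sum_ib_i\psi_i=v\}$. It has at most $d$ fractional coordinates. Rounding them down changes the sum by at most $R:=dR_0$. ∎

### E.4 Proof of Lemma 4

For large $t$, the set $A$ is covered by at most $t^d$ unit balls. One of them, $B(v,1)$ with $\|v-t\bar a\|=o(t)$, meets $A$ in a set $A'$ of volume $V\ge t^{-K-d}$.

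Reserve $t':=\lfloor\sqrt t\rfloor$ disjoint groups of $m$ examples, and let $\xi_1,\dots,\xi_{t'}$ be their score sums. Their common density is bounded and continuous, and is positive on some ball $B(u,s)$. Fix an integer $j>\max(2(K+d),(R+1)/s)$, with $R$ from Lemma 3. The density of $\xi_1+\dots+\xi_j$ is continuous and positive on the open ball $B(ju,js)$. It is therefore bounded below on the closed ball $B(ju,R+1)$.

By Lemma 3, whp the unreserved examples contain a set $T_0$ with $\|\psi(T_0)-(v-ju)\|\le R$. Condition on those examples. Then $A'':=A'-\psi(T_0)\subseteq B(ju,R+1)$.

Let $Z$ count the $j$-element sets $J\subseteq[t']$ with $\sum_{i\in J}\xi_i\in A''$. We have $\mathbb EZ\ge c(t')^jV\to\infty$. Disjoint sets give independent events. If $J\ne J'$ intersect, each contains an index outside the other, so both events occur with probability at most $CV^2$. There are at most $C(t')^{2j-1}$ such pairs. By Chebyshev's inequality,
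$$
\mathbb P(Z=0)\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac1{\mathbb EZ}+\frac C{t'}\to0 .
$$
The union of $T_0$ with the groups in a successful $J$ is the required set. ∎
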